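\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]

\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Ad}{\mathcal{A}_d}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bM}{[\![M]\!]}
\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of the sufficient maximum principle\\
for nonlocal crowd aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sufficient maximum principle of Aurell and
Djehiche (2018) for finitely many pedestrian crowds with nonlocal crowd
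aversion: a stationary control is optimal if the integrated Hamiltonian is
jointly convex in control and density. The adjoint state is understood as a
classical solution whose gradient grows at most linearly. One integration by
parts and one completed square give the excess risk of any competing control
exactly, and the theorem is read off from this formula. No perturbed state
equation, functional derivative or spike variation is needed, and the diffusion
may be degenerate. Since joint convexity is very restrictive, we also prove the
principle under convexity in each variable separately, provided that the
candidate densities are positive almost everywhere. An example shows that this
proviso cannot be dropped.

\medskip
\noindent{\bf MSC 49K20, 49N80, 35Q84, 93E20}

\noindent{\bf Keywords: Crowd aversion, mean-field type control, mean-field
type game, Fokker--Planck equation, sufficient maximum principle}
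\end{abstract}

\section{Introduction}
\label{sec:intro}

A planner who steers several crowds through a shared space has to weigh three
things: the effort of walking, the discomfort of having others nearby, and the
distance to the target when time runs out. First order conditions suggest a
strategy. A sufficient maximum principle certifies that no other strategy is
better.

Building on the mean-field games of Lasry and Lions \cite{LL}, Lachapelle and
Wolfram \cite{LW} modeled crowd aversion by a pointwise penalty on the density.
Aurell and Djehiche \cite{AD} replaced this penalty by an average over a
personal space and allowed any finite number of crowds. They linked the
resulting game to an optimal control problem for a system of Fokker--Planck
equations, and proved a sufficient maximum principle for that problem
\cite[Theorem 4.2]{AD}. Their proof follows the pattern of Mangasarian
\cite{Man}, applied to a perturbation of the control.

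The argument below is of verification type, and its ingredients have a long
history. Modifying a cost by means of the adjoint state, so that it can be
minimized at each time separately, is the method of Leitmann and Stalford
\cite{LS}. Evaluating the change of the Hamiltonian along the \emph{competing}
state is the basis of the monotonic algorithms of \cite{LST} and
\cite[Lemma 3.1]{ST}, where it gives an upper bound for costs that are concave
in the state. The sign condition on the interaction is the monotonicity
condition of \cite{LL}. Daudin \cite[Theorem 2.2]{Dau} obtains sufficiency for
convex mean-field costs when the drift is the control and the diffusion is
constant. The closest general result is that of Hambly and Jettkant
\cite[Theorem 2.12]{HJ}. They point out that the Fokker--Planck structure rules
out joint convexity except in pathological cases, and they prove sufficiency
without it, using linear functional derivatives and an It\^o formula in weighted
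$L^2$ spaces. Their setting allows common noise and general costs. It requires
bounded coefficients, uniform ellipticity and a convex control set, none of
which is assumed in \cite{AD}.

Turning to the model of \cite{AD}, the state equation is linear in the density
$m$ and the crowd aversion term is a quadratic form $Q(m)$. There is therefore
nothing to linearize. Let $(\hat a,\hat m)$ be a candidate control with its
density, let $p$ be its adjoint state, and write
$h[a]=\frac12|a|^2+b(t,x,a)\cdot\nabla p$, where $b$ is the drift. The risk $J$
of any other admissible pair $(a,m)$ satisfies
\begin{equation}
\label{eq:intro}
J(a,m)-J(\hat a,\hat m)
=\int_0^T\Big(\big\langle h[a]-h[\hat a],m\big\rangle+Q(m-\hat m)\Big)dt .
\end{equation}
Under the hypotheses of \cite{AD}, the right-hand side is convex and vanishes
together with its derivative at the candidate. Hence it is nonnegative, which is
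the theorem. Table \ref{tab:steps} compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Proof in \cite{AD} & Proof below\\ \hline
Perturbed control and perturbed state & The competing pair itself\\
Equation for the state increment, with remainder & The given state equation\\
Variation of the Hamiltonian in the density & A completed square\\
Spike variation for a nonconvex control set & No separate case
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab:steps}
\end{table}

Our main contribution is this proof of \cite[Theorem 4.2]{AD}, restated as
Theorem \ref{thm:main}. No function class for $p$ is specified in \cite{AD}; we
take classical solutions whose gradient grows at most linearly. We also
determine when the joint convexity hypothesis holds. It forces $h[a]$ to be
independent of $a$, and so it excludes the drift $b=a$. For this reason we add
Theorem \ref{thm:separate}, which needs only that both terms in
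\eqref{eq:intro} be nonnegative. It covers convexity in each variable
separately, which is what \cite[Proposition 4.2]{AD} examines, when $\hat m>0$
almost everywhere. We do not discuss the particle approximation in \cite{AD},
necessary conditions, or existence of optimal controls.

Section \ref{sec:prelim} fixes the setting. The maximum principle is proved in
Section \ref{sec:mp}, and the same computation is applied to the game between
the crowds in Section \ref{sec:game}. Section \ref{sec:examples} contains two
examples. The appendix justifies the integration by parts and proves the
description of joint convexity.

\section{Preliminaries}
\label{sec:prelim}

Fix a horizon $T>0$ and a number $M$ of crowds, and put $\bM:=\{1,\dots,M\}$.
Let $\D$ be the set of probability densities on $\rd$ with finite second moment.
For functions $u,m$ on $\rd$, both scalar or both $\mathbb{R}^M$-valued, write
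$\langle u,m\rangle:=\int_{\rd}u\cdot m\,dx$. The letter $C$ denotes a constant
that may change from line to line.

The controls take values in a compact set $A\subset\rd$. Convexity in the
control only has a meaning on a convex set, so we take the drift to be defined
on the convex hull $\bar A$ of $A$. The following assumptions are in force
throughout.
\begin{itemize}
\item[(A1)] The functions $b:[0,T]\times\rd\times\bar A\to\rd$ and
$\sigma:[0,T]\times\rd\to\mathbb{R}^{d\times d}$ are continuous, and
\[
|b(t,x,\alpha)|+|\sigma(t,x)|\le C(1+|x|),\qquad
|b(t,x,\alpha)-b(t,x,\beta)|\le C|\alpha-\beta| .
\]
\item[(A2)] The final cost $\Psi:\rd\to\mathbb{R}^M$ is Lipschitz, the initial
density $m_0$ belongs to $\D^M$, and the personal space
$\phi:\rd\to\mathbb{R}$ is bounded, Borel and even.
\end{itemize}
These conditions hold in \cite{AD}, where $\phi$ is a mollified indicator of a
ball. Let $\Ad$ be the set of square-integrable Borel functions
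$[0,T]\times\rd\to A$. For $a=(a^1,\dots,a^M)\in\Ad^M$, the generator of crowd
$j$ is
\[
L^j_tu:=b(t,x,a^j(t,x))\cdot\nabla u+\tfrac12\tr{\sigma\sigma^T(t,x)\nabla^2u}.
\]

\begin{definition}[Admissible pair]
A pair $(a,m)$ is admissible if $a\in\Ad^M$, $m$ is a Borel function of $(t,x)$
with $m(t)\in\D^M$ and second moments bounded in $t$, and
\begin{equation}
\label{eq:FP}
\langle f,m_j(t)\rangle=\langle f,m_{0,j}\rangle
+\int_0^t\langle L^j_sf,m_j(s)\rangle\,ds,
\qquad f\in C_c^2(\rd),\ t\in[0,T],\ j\in\bM .
\end{equation}
\end{definition}

This is the weak form of the Fokker--Planck system of \cite{AD}. We work with
pairs so that uniqueness for \eqref{eq:FP} is never needed.

Call a function $u$ \emph{regular} if
$u\in C^{1,2}([0,T)\times\rd)\cap C([0,T]\times\rd)$ and
$|\nabla u|\le C(1+|x|)$. Regular functions may be used as test functions in
\eqref{eq:FP}.

\begin{lemma}[Integration by parts]
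\label{lem:ibp}
Let $(a,m)$ be admissible and let $u$ be regular. If $(\partial_t+L^j_t)u$ is
integrable with respect to $m_j\,dx\,dt$, then
\begin{equation}
\label{eq:ibp}
\langle u(T),m_j(T)\rangle=\langle u(0),m_{0,j}\rangle
+\int_0^T\big\langle(\partial_t+L^j_t)u,m_j\big\rangle\,dt .
\end{equation}
\end{lemma}
\begin{proof}
This is the usual Dynkin formula. For completeness, the routine cutoff argument
is written out in Appendix \ref{app:ibp}.
\end{proof}

\section{Maximum principle for crowd aversion}
\label{sec:mp}

\subsection{The optimal control problem}

Let $\bar\Lambda$ be a real $M\times M$ matrix. For
$\eta\in L^1(\rd;\mathbb{R}^M)$, put
\[
Q(\eta):=\int_{\rd}(\phi*\eta)^T\bar\Lambda\,\eta\,dx .
\]
With $|a|^2:=(|a^1|^2,\dots,|a^M|^2)$, the problem is to minimize the risk
\begin{equation}
\tag{OC}\label{eq:OC}
J(a,m):=\int_0^T\Big(\big\langle\tfrac12|a|^2,m\big\rangle+Q(m)\Big)dt
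+\langle\Psi,m(T)\rangle
\end{equation}
over all admissible pairs. Given $p=(p_1,\dots,p_M)$, let
\[
h_j(t,x,\alpha):=\tfrac12|\alpha|^2+b(t,x,\alpha)\cdot\nabla p_j(t,x),
\qquad h_j[a]:=h_j(t,x,a^j),
\]
and $h[a]:=(h_1[a],\dots,h_M[a])$. The Hamiltonian of \cite{AD} and its integral
are
\[
H(t,x,a,m,p):=h[a]\cdot m+(\phi*m)^T\bar\Lambda m,\qquad
\HH_t(a,m):=\int_{\rd}H\,dx=\langle h[a],m\rangle+Q(m).
\]
For $t<T$, we regard $\HH_t$ as a function of a Borel map $a:\rd\to\bar A^M$ and
of $m\in\D^M$. If $b$ is differentiable in the control, then
$D_{a^j}H=m_j\,D_\alpha h_j(t,x,a^j)$.

\begin{definition}[Adjoint state]
Let $(\hat a,\hat m)$ be admissible and put
$F:=(\bar\Lambda+\bar\Lambda^T)(\phi*\hat m)$. An adjoint state for
$(\hat a,\hat m)$ is a vector $p$ of regular functions such that
\begin{equation}
\label{eq:adjoint}
-\partial_tp_j=\tfrac12\tr{\sigma\sigma^T\nabla^2p_j}+h_j[\hat a]+F_j
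\quad\text{a.e.},\qquad p_j(T)=\Psi_j,\qquad j\in\bM .
\end{equation}
\end{definition}

The growth bound on $\nabla p$ is what makes $\HH_t$ finite on $\D^M$.

\subsection{The sufficient maximum principle}

We begin with formula \eqref{eq:intro}, which requires neither convexity nor
stationarity.

\begin{proposition}[Excess risk]
\label{prop:excess}
Let $p$ be an adjoint state for $(\hat a,\hat m)$. For every admissible pair
$(a,m)$,
\begin{equation}
\label{eq:excess}
J(a,m)-J(\hat a,\hat m)=\int_0^TR_t(a,m)\,dt,\qquad
R_t(a,m):=\big\langle h[a]-h[\hat a],m\big\rangle+Q(m-\hat m).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:adjoint},
$(\partial_t+L^j_t)p_j+\frac12|a^j|^2=h_j[a]-h_j[\hat a]-F_j$, and this is
bounded by $C(1+|x|)$. Taking $u=p_j$ in \eqref{eq:ibp} and summing over $j$
gives
\[
J(a,m)=\langle p(0),m_0\rangle+\int_0^T
\Big(\big\langle h[a]-h[\hat a],m\big\rangle+Q(m)-\langle F,m\rangle\Big)dt .
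\]
Since $\phi$ is even, we can complete the square:
\begin{equation}
\label{eq:square}
Q(m)-\langle F,m\rangle=Q(m-\hat m)-Q(\hat m).
\end{equation}
Thus $J(a,m)-\int_0^TR_t(a,m)\,dt$ is the same for all admissible pairs. At
$(\hat a,\hat m)$ it equals $J(\hat a,\hat m)$.
\end{proof}

\begin{theorem}[{Sufficient maximum principle, \cite[Theorem 4.2]{AD}}]
\label{thm:main}
Let $b$ be differentiable in the control and let $p$ be an adjoint state for the
admissible pair $(\hat a,\hat m)$. Suppose that $(a,m)\mapsto\HH_t(a,m)$ is
convex for every $t<T$, and that
\begin{equation}
\label{eq:stationary}
\int_0^T\!\!\int_{\rd}D_{a^j}H(t,x,\hat a,\hat m,p)\cdot w^j\,dx\,dt=0
\qquad\text{for all } w^j\in\Ad,\ j\in\bM .
\end{equation}
Then $(\hat a,\hat m)$ solves \eqref{eq:OC}.
\end{theorem}

\begin{proof}
Let $(a,m)$ be admissible, fix $t<T$, and put $v:=a-\hat a$ and
$\eta:=m-\hat m$. By \eqref{eq:square}, $R_t$ differs from $\HH_t$ by an affine
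function of $m$. So $R_t$ is convex, and it vanishes at $(\hat a,\hat m)$. For
$0<\epsilon\le1$ it follows that
\[
R_t(a,m)\ \ge\ \frac{R_t(\hat a+\epsilon v,\hat m+\epsilon\eta)}{\epsilon}
=\Big\langle\frac{h[\hat a+\epsilon v]-h[\hat a]}{\epsilon},
\hat m+\epsilon\eta\Big\rangle+\epsilon\,Q(\eta).
\]
The difference quotient is bounded by $C(1+|x|)$, so letting $\epsilon\to0$
gives
\[
R_t(a,m)\ \ge\ \sum_{j=1}^M\int_{\rd}
D_{a^j}H(t,x,\hat a,\hat m,p)\cdot(a^j-\hat a^j)\,dx .
\]
The time integral of the right-hand side is zero, by \eqref{eq:stationary} with
$w^j=a^j$ and with $w^j=\hat a^j$. Hence $J(a,m)\ge J(\hat a,\hat m)$ by
\eqref{eq:excess}.
\end{proof}

\begin{remark}
Convexity is used only along the segment from $(\hat a,\hat m)$ to $(a,m)$. The
points of this segment need not be admissible, and no equation is solved along
it. This is why a nonconvex $A$ needs no separate treatment. The smoothness of
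$p$ is used only to obtain \eqref{eq:ibp}. The proof therefore also applies to
weaker solutions of \eqref{eq:adjoint} that satisfy \eqref{eq:ibp} and the
gradient bound.
\end{remark}

\subsection{The convexity assumption}

Theorem \ref{thm:main} is now proved, and we turn to the scope of its
hypothesis. For $0<\theta<1$,
\begin{equation}
\label{eq:Qconvex}
\theta Q(m)+(1-\theta)Q(m')-Q\big(\theta m+(1-\theta)m'\big)
=\theta(1-\theta)\,Q(m-m').
\end{equation}
So, as found in \cite[Proposition 4.2]{AD}, $\HH_t$ is convex in $m$ alone
exactly when
\begin{equation}
\tag{P}\label{eq:P}
Q(m-m')\ge0\qquad\text{for all } m,m'\in\D^M .
\end{equation}
It is convex in $a$ alone exactly when every $h_j(t,x,\cdot)$ is convex, as one
sees by concentrating $m_j$ near $x$. Joint convexity is much stronger than
these two properties together. The next result makes the observation of
\cite{HJ} precise for the present model.

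\begin{proposition}
\label{prop:joint}
Let $p$ be regular and let $t<T$. Then $\HH_t$ is jointly convex if and only if
\eqref{eq:P} holds and $h_j(t,x,\cdot)$ is constant on $\bar A$ for all $x$ and
$j$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:joint}.
\end{proof}

In particular, joint convexity fails when $b(t,x,\alpha)=\alpha$ and $A$ has
more than one point. Formula \eqref{eq:excess} handles this case as well.

\begin{theorem}
\label{thm:separate}
Let $p$ be an adjoint state for the admissible pair $(\hat a,\hat m)$, and
assume \eqref{eq:P}. Then $(\hat a,\hat m)$ solves \eqref{eq:OC} if one of the
following conditions holds for each $j\in\bM$.
\begin{itemize}
\item[(i)] For a.e.\ $(t,x)$, the point $\hat a^j(t,x)$ minimizes
$h_j(t,x,\cdot)$ over $A$.
\item[(ii)] The functions $h_j(t,x,\cdot)$ are convex and differentiable,
\eqref{eq:stationary} holds for this $j$, and $\hat m_j>0$ a.e.
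\end{itemize}
\end{theorem}

\begin{proof}
Let $(a,m)$ be admissible. By \eqref{eq:excess} and \eqref{eq:P}, it is enough
to show that $h_j[a]\ge h_j[\hat a]$ a.e. This is immediate under (i). Under
(ii), put $g:=D_\alpha h_j(t,x,\hat a^j)\cdot(a^j-\hat a^j)$. Let $w^j$ equal
$a^j$ where $g<0$ and $\hat a^j$ elsewhere. Applying \eqref{eq:stationary} to
$w^j$ and to $\hat a^j$ gives $\iint_{\{g<0\}}g\,\hat m_j\,dx\,dt=0$. Hence
$g\ge0$ a.e., and $h_j[a]-h_j[\hat a]\ge g$ by convexity.
\end{proof}

\begin{remark}
For local crowd aversion, replace $\phi*m$ by $m$ and consider only
square-integrable densities, with $m\in L^2((0,T)\times\rd)$ for admissible
pairs. Then $F\cdot m$ is still integrable and \eqref{eq:square} still holds.
The proofs of Proposition \ref{prop:excess} and of both theorems carry over, and
\eqref{eq:P} holds if $\bar\Lambda+\bar\Lambda^T$ is positive semidefinite.
\end{remark}

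\section{Multi-crowd game for crowd aversion}
\label{sec:game}

In the game of \cite{AD}, a matrix $\Lambda=(\lambda_{jk})$ records how much
crowd $j$ dislikes crowd $k$. The risk of crowd $j$ is
\[
J^j(a,m):=\int_0^T\Big\langle\tfrac12|a^j|^2
+\sum_{k=1}^M\lambda_{jk}\,\phi*m_k,\ m_j\Big\rangle dt
+\langle\Psi_j,m_j(T)\rangle .
\]
An admissible pair is a \emph{Nash equilibrium} if no crowd $j$ can lower $J^j$
by changing only $(a^j,m_j)$.

If $\Lambda=\bar\Lambda+\bar\Lambda^T-\diag(\bar\Lambda)$, then $J-J^j$ does not
depend on $(a^j,m_j)$, so every solution of \eqref{eq:OC} is a Nash equilibrium
\cite[Proposition 4.1]{AD}. In that case
$\bar\Lambda+\bar\Lambda^T=\Lambda+\diag(\Lambda)$. The square can also be
completed for one crowd at a time, and then $\Lambda$ need not be symmetric.
For scalar $\rho$, write $q(\rho):=\langle\phi*\rho,\rho\rangle$.

\begin{proposition}
Let $(\hat a,\hat m)$ be admissible and let $p$ be a regular solution of
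\eqref{eq:adjoint} with $F=(\Lambda+\diag(\Lambda))(\phi*\hat m)$. Suppose that,
for each $j$, condition (i) or (ii) of Theorem \ref{thm:separate} holds and
$\lambda_{jj}\,q(\rho-\rho')\ge0$ for all $\rho,\rho'\in\D$. Then
$(\hat a,\hat m)$ is a Nash equilibrium.
\end{proposition}

\begin{proof}
Let $(a,m)$ be admissible and differ from $(\hat a,\hat m)$ only in component
$j$. Take $u=p_j$ in \eqref{eq:ibp}. The terms with $k\ne j$ cancel, and we get
\[
J^j(a,m)=\langle p_j(0),m_{0,j}\rangle+\int_0^T\Big(
\big\langle h_j[a]-h_j[\hat a],m_j\big\rangle
+\lambda_{jj}\big(q(m_j)-2\langle\phi*\hat m_j,m_j\rangle\big)\Big)dt .
\]
Completing the square as before,
\[
J^j(a,m)-J^j(\hat a,\hat m)=\int_0^T\Big(
\big\langle h_j[a]-h_j[\hat a],m_j\big\rangle
+\lambda_{jj}\,q(m_j-\hat m_j)\Big)dt .
\]
The first term is nonnegative by the proof of Theorem \ref{thm:separate}, and
the second by assumption.
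\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Pedestrians who control their velocity}

Let $b(t,x,\alpha)=\alpha$, let $A$ be convex, and let
$\bar\Lambda+\bar\Lambda^T$ be positive semidefinite. Take $\phi=\psi*\psi$,
where $\psi$ is the normalized indicator of the centered ball of radius $r/2$.
The personal space then has radius $r$, and \eqref{eq:P} holds because
\[
Q(\eta)=\int_{\rd}(\psi*\eta)^T\bar\Lambda\,(\psi*\eta)\,dx\ge0 .
\]
Suppose that $p$ is an adjoint state for $(\hat a,\hat m)$ and that each
$\hat a^j$ is the projection of $-\nabla p_j$ onto $A$. Then
$h_j[a]-h_j[\hat a]\ge\frac12|a^j-\hat a^j|^2$, and \eqref{eq:excess} gives
\[
J(a,m)-J(\hat a,\hat m)\ \ge\ \frac12\sum_{j=1}^M\int_0^T\!\!\int_{\rd}
|a^j-\hat a^j|^2\,m_j\,dx\,dt
\]
for every admissible pair, whether or not $\sigma$ is degenerate.

\subsection{A crowd that does not see the exit}

The positivity of $\hat m$ cannot be removed from Theorem
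\ref{thm:separate}(ii). Let $d=M=T=1$, $A=[-2,2]$, $b=\alpha$, $\sigma=0$ and
$\bar\Lambda=0$. Let $m_0$ be supported in $[0,1]$, and let $\Psi$ be smooth and
compactly supported, with $\Psi=0$ on $[0,1]$ and $\Psi=-3$ on $[2,3]$.

The resting crowd $\hat a=0$, $\hat m(t)=m_0$ has adjoint state $p(t)=\Psi$ and
risk $0$. The Hamiltonian is convex in each variable separately, and
\eqref{eq:stationary} holds because $D_aH=\Psi'm_0=0$. However, the control
$a=2\cdot\mathbb{I}_{[0,3]}(x)$ with $m(t,x)=m_0(x-2t)$ has risk $2-3=-1$.
Stationarity says nothing about places that the candidate crowd never visits,
while \eqref{eq:excess} integrates over the places that the competitor visits.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ibp}}
\label{app:ibp}

Write $\rho:=m_j$ and $L_t:=L^j_t$. By \eqref{eq:FP}, the map
$t\mapsto\langle f,\rho(t)\rangle$ is continuous for $f\in C_c^2$, and hence for
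$f\in C_c$ by uniform approximation.

Suppose first that $u$ vanishes for $x$ outside a fixed ball. For
$0\le s<s'<T$, equation \eqref{eq:FP} with $f=u(s)$ gives
\[
\langle u(s'),\rho(s')\rangle-\langle u(s),\rho(s)\rangle
=\int_s^{s'}\Big(\langle\partial_tu(t),\rho(s')\rangle
+\langle L_tu(s),\rho(t)\rangle\Big)dt .
\]
Sum this over a partition of $[0,\tau]$, where $\tau<T$, and let the mesh tend
to zero. Bounded convergence gives \eqref{eq:ibp} on $[0,\tau]$. Then let
$\tau\uparrow T$, using the uniform continuity of $u$ and the integrability
assumption.

In general, take $\chi\in C_c^\infty(\rd)$ equal to $1$ on the unit ball, and
put $\chi_n(x):=\chi(x/n)$. We have
\[
(\partial_t+L_t)(\chi_nu)=\chi_n(\partial_t+L_t)u+uL_t\chi_n
+\nabla\chi_n\cdot\sigma\sigma^T\nabla u .
\]
Regularity gives $|u|\le C(1+|x|^2)$. Together with (A1), this bounds the last
two terms by $C(1+|x|^2)\mathbb{I}_{\{|x|\ge n\}}$, with $C$ independent of $n$.
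Apply the first case to $\chi_nu$ and let $n\to\infty$. The second moments of
$\rho$ are bounded, so dominated convergence yields \eqref{eq:ibp}. \qed

\subsection{Proof of Proposition \ref{prop:joint}}
\label{app:joint}

If each $h_j(t,x,\cdot)$ is constant, then $\HH_t$ is the sum of $Q$ and a
linear function of $m$. It is convex under \eqref{eq:P}, by \eqref{eq:Qconvex}.

Conversely, let $\HH_t$ be jointly convex. Fixing $a$ gives \eqref{eq:P}. Now
fix $j$, points $\alpha,\beta\in\bar A$, a ball $B$, and densities
$\rho,\nu\in\D$ supported inside and outside $B$ respectively. For
$0<\epsilon<1$, consider two pairs $(a,m)$ and $(a',m')$ that agree except that
\[
a^j=\alpha\ \text{ and }\ a'^j=\beta\ \text{ on } B,\qquad
m_j=\nu+\epsilon(\rho-\nu),\qquad m_j'=\nu .
\]
By \eqref{eq:Qconvex}, midpoint convexity for these pairs reads
\[
\frac\epsilon2\int_B\Big(h_j\big(t,x,\tfrac{\alpha+\beta}2\big)
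-h_j(t,x,\alpha)\Big)\rho\,dx\ \le\ \frac14Q(m-m')\ \le\ C\epsilon^2 .
\]
Divide by $\epsilon$ and let $\epsilon\to0$. Since $B$ and $\rho$ are arbitrary
and $h_j$ is continuous,
$h_j(t,x,\frac{\alpha+\beta}2)\le h_j(t,x,\alpha)$ for all $x$. Halving the
distance to $\beta$ repeatedly gives $h_j(t,x,\beta)\le h_j(t,x,\alpha)$.
Exchanging $\alpha$ and $\beta$ gives equality. \qed

\end{document}
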